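# Fréchet Bounds with Discrete Overlapping Marginals on a Fixed Cover: Almost-Linear Time or as Hard as Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doan, Li and Natarajan (2015) showed that a linear program gives the largest expected value of a maximum of $M$ affine functions when discrete marginals are prescribed on a regular cover. In this paper, we classify the complexity of this bound, as the supports grow, for every fixed cover and every fixed $M\ge 2$. For *nested* covers, a near-linear number of arithmetic operations suffices. For *interval* covers, which include all series covers, the case $M=2$ and the worst-case Conditional Value-at-Risk (CVaR) each reduce to one minimum-cost flow problem. They are therefore computable in almost-linear time for polynomially bounded integer data. In every other case, general linear programming reduces to the bound in linear time, even for empirical marginals and an equally weighted portfolio. The same two classes determine when a worst-case distribution can always be chosen independently of the risk level, and when it can always be chosen as a rearrangement of the sample at the sample's own quantile levels.

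*Key words:* Fréchet bounds, overlapping marginals, Conditional Value-at-Risk, network flows, interval graphs

## 1. Introduction

The dependence among losses can often be estimated within small groups of assets but not across a whole portfolio. A robust risk assessment then takes the worst case over all joint distributions that agree with the group marginals. Doan et al. (2015) allowed the groups to overlap. Under the running intersection property, they expressed the worst-case expectation of a convex piecewise linear loss as a linear program of polynomial size.

Their theorem treats all such covers alike and leaves the computation to a general linear programming algorithm. We give almost-linear-time algorithms for two classes of covers. We then show that extending these running times to any further case would give an almost-linear-time algorithm for linear programming itself.

### 1.1. Problem Setup

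Let $\tilde{\boldsymbol c}$ be a random vector indexed by $\mathcal N=\{1,\dots,N\}$. A *cover* $\mathcal E=\{\mathcal J_1,\dots,\mathcal J_R\}$ is a family of subsets with union $\mathcal N$, none contained in another. Write $\mathcal R=\{1,\dots,R\}$ and $\mathcal R_i=\{r:i\in\mathcal J_r\}$.

The marginal $\theta_r$ on $\mathcal J_r$ is given as a list $\mathcal C_r$ of atoms with their probabilities. We measure the input by $m=\sum_r|\mathcal C_r|$. The Fréchet class $\Theta_{\mathcal E}$ consists of all joint distributions with these marginals and is assumed to be nonempty. The bound of interest is

$$M_{\mathcal E}(\varphi)=\max_{\theta\in\Theta_{\mathcal E}}\mathbb E_\theta[\varphi(\tilde{\boldsymbol c})],\qquad \varphi(\boldsymbol c)=\max_{1\le j\le M}(\boldsymbol a_j^T\boldsymbol c+b_j).\tag{1}$$

For a portfolio loss $\tilde S=\boldsymbol x^T\tilde{\boldsymbol c}$ and $\alpha\in(0,1)$, we use the formula of Rockafellar and Uryasev (2002) and its dual:

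$$\mathrm{CVaR}^\theta_\alpha(\tilde S)=\min_\beta\Big\{\beta+\frac{\mathbb E_\theta(\tilde S-\beta)^+}{1-\alpha}\Big\}=\frac1{1-\alpha}\max_{0\le\mu\le\theta,\ |\mu|=1-\alpha}\int \boldsymbol x^T\boldsymbol c\,d\mu .\tag{2}$$

Here $|\mu|$ is the total mass of $\mu$. The maximum of (2) over $\Theta_{\mathcal E}$ is denoted by $\mathrm{WCVaR}_\alpha$.

A *sample* is a list of $T$ vectors, and its Fréchet class is the one defined by its empirical marginals. A *rearrangement* is a list of $T$ vectors with the same empirical marginals. Data are *polynomially bounded* if the atoms and coefficients are integral, the probabilities and $\alpha$ are multiples of $1/T$, and all these integers, including $T$, are $m^{O(1)}$ in absolute value.

### 1.2. Known Bounds for the Fréchet Class

A cover is *regular* if its subsets can be ordered so that each one after the first meets the union of its predecessors inside a single predecessor. Put $\psi_{j,r}(\boldsymbol z)=b_j/R+\sum_{i\in\mathcal J_r}a_{ji}z_i/|\mathcal R_i|$. For a regular cover, Theorem 1 and Lemma 1 of Doan et al. (2015) state that

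$$\begin{aligned}M_{\mathcal E}(\varphi)=\max_{\vartheta\ge0}\ &\sum_{j,r}\sum_{\boldsymbol z\in\mathcal C_r}\psi_{j,r}(\boldsymbol z)\,\vartheta_{j,r}(\boldsymbol z)\\ \text{s.t. }&\textstyle\sum_j\vartheta_{j,r}=\theta_r&&\forall r,\\ &\mathrm{proj}_{\mathcal J_r\cap\mathcal J_{r'}}\vartheta_{j,r}=\mathrm{proj}_{\mathcal J_r\cap\mathcal J_{r'}}\vartheta_{j,r'}&&\forall j,r,r'.\end{aligned}\tag{3}$$

The projection on the empty set is the total mass. For fixed $\mathcal E$ and $M$, this program has $O(m)$ nonzero coefficients.

Explicit worst cases are known for convex functions of a sum under two kinds of cover. Comonotonicity handles partitions (Meilijson and Nádas 1979). Conditioning on the common variables handles star covers (Rüschendorf 1991, Bernard et al. 2017). For tree covers, Dhara et al. (2021) allowed inexact bivariate marginals, and Padmanabhan and Natarajan (2021) gave compact linear programs for tail probabilities of Bernoulli sums. A recent preprint (arXiv:2612.45624) solves the triangle cover with two binary variables as a fractional knapsack problem. In a related setting, Lin et al. (2022) showed that the standard multimarginal transport program is not a minimum-cost flow problem. To our knowledge, neither an almost-linear-time exact algorithm for series covers nor a classification of covers by the complexity of (1) has been given.

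Our two classes of covers are familiar in database theory. Nested covers correspond to the hierarchical queries of Dalvi and Suciu (2007). Interval covers correspond to linear queries. For these, Meliou et al. (2010) solved tuple deletion problems by minimum cuts in a layered network of the kind used in Section 2.2. Freire et al. (2015) and Makhija and Gatterbauer (2023) proved dichotomies between polynomial time and NP-hardness for such deletion problems. Our main classification lies within polynomial time.

Our hardness proof builds on the theorem of De Loera and Onn (2006) that every linear program is a three-layer transportation problem. It also uses reduction techniques of Itai (1978), Průša and Werner (2013) and Ding et al. (2022). The additional step is to realize these transportation problems on *every* cover outside the tractable classes, with a nonempty Fréchet class and an objective that is a two- or three-piece function of $\sum_i\tilde c_i$.

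Section 2 states the classification and gives the algorithms. Section 3 proves hardness, Section 4 describes the worst-case distributions, and Section 5 concludes.

## 2. Fréchet Bounds for Nested and Interval Covers

### 2.1. Nested and Interval Covers

**Definition 1.** A cover is *nested* if any two of the sets $\mathcal R_i$ are disjoint or comparable under inclusion. It is an *interval cover* if its subsets can be ordered so that every $\mathcal R_i$ consists of consecutive integers.

Nested covers are interval covers, and interval covers are regular. Partitions and star covers are nested. A series cover with at least three subsets is an interval cover that is not nested. The edges of a tree form a nested cover exactly when the tree is a star. They form an interval cover exactly when the tree is a caterpillar, that is, a path with pendant vertices attached.

**Theorem 1.** *Fix a cover $\mathcal E$ and a number of pieces $M\ge2$.*

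*(a) If $\mathcal E$ is nested, then (1) can be computed exactly with $m(\log m)^{O(1)}$ arithmetic operations. For $M=2$ and for $\mathrm{WCVaR}_\alpha$, $O(m\log m)$ operations suffice.*

*(b) If $\mathcal E$ is an interval cover that is not nested and $M=2$, then (1) and $\mathrm{WCVaR}_\alpha$ can each be computed by one minimum-cost flow, in deterministic time $m^{1+o(1)}$ for polynomially bounded data. Computing the size of a maximum bipartite matching reduces to (1) in linear time.*

*(c) In every other case, deciding feasibility of an arbitrary integer system $\boldsymbol A\boldsymbol\xi=\boldsymbol d$ in real unknowns $\boldsymbol\xi\ge\boldsymbol 0$ reduces in linear time to computing (1). This holds for polynomially bounded empirical marginals and for $\varphi$ depending only on $\sum_i c_i$. If $\mathcal E$ is not an interval cover, it also holds for $\mathrm{WCVaR}_\alpha(\sum_i\tilde c_i)$, with $\alpha$ part of the input.*

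| Cover | $M=2$, and CVaR | $M\ge3$ |
|---|---|---|
| Nested | Sorting | Near-linear |
| Interval, not nested | Minimum-cost flow | As hard as linear programming |
| Not interval | As hard as linear programming | As hard as linear programming |

The proof needs a description of the covers outside each class. Let $\mathcal G$ be the graph on $\mathcal N$ in which two indices are adjacent when some $\mathcal J_r$ contains both.

**Lemma 1.**

*(a) If $\mathcal E$ is not regular, then $\mathcal G$ has a chordless cycle of length at least four, or a clique of size at least three that lies in no $\mathcal J_r$ although each of its proper subsets lies in one.*

*(b) If $\mathcal E$ is regular but not an interval cover, then there are distinct indices $i_1,i_2,i_3$ such that, for each $l$, the two other than $i_l$ are joined by a path containing neither $i_l$ nor a neighbor of $i_l$.*

*(c) If $\mathcal E$ is regular but not nested, then $\mathcal G$ has an induced path $i_1,i_2,i_3,i_4$.*

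*Proof.* A cover is regular if and only if $\mathcal G$ is chordal and every clique lies in some $\mathcal J_r$ (Beeri et al. 1983). This gives (a), on taking a minimal uncovered clique. It also shows that the subsets of a regular cover are the maximal cliques of $\mathcal G$.

The maximal cliques can be ordered as in Definition 1 if and only if $\mathcal G$ is an interval graph (Gilmore and Hoffman 1964). A chordal graph that is not an interval graph has an asteroidal triple (Lekkerkerker and Boland 1962), which is the configuration in (b).

For (c), choose $i_2,i_3$ with $\mathcal R_{i_2}$ and $\mathcal R_{i_3}$ intersecting and incomparable. Some maximal clique contains $i_2$ but not $i_3$, so it contains a vertex $i_1$ not adjacent to $i_3$. Likewise $i_3$ has a neighbor $i_4\ne i_2$ not adjacent to $i_2$. Chordality excludes the edge $i_1i_4$. □

### 2.2. A Network Flow Bound for Interval Covers

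Order the subsets as in Definition 1. Put $\mathcal K_r=\mathcal J_{r-1}\cap\mathcal J_r$ for $2\le r\le R$, and $\mathcal K_1=\mathcal K_{R+1}=\emptyset$. Build a network whose $r$th layer has one node for each possible value of $\tilde{\boldsymbol c}_{\mathcal K_r}$. The first layer is a single source and the last is a single sink. Each atom $\boldsymbol z\in\mathcal C_r$ gives an arc from $\boldsymbol z_{\mathcal K_r}$ in layer $r$ to $\boldsymbol z_{\mathcal K_{r+1}}$ in layer $r+1$, with

$$\text{capacity }\ \theta_r(\boldsymbol z),\qquad\text{profit }\sum_{i\in\mathcal J_r\setminus\mathcal K_r}x_iz_i .$$

For a source–sink flow $f$, let $|f|$ be its value and $\pi(f)$ its total profit.

**Proposition 1.** *For an interval cover,*

$$\max_{\theta\in\Theta_{\mathcal E}}\mathbb E_\theta(\boldsymbol x^T\tilde{\boldsymbol c}-\beta)^+=\max_f\{\pi(f)-\beta|f|\},\qquad \mathrm{WCVaR}_\alpha(\boldsymbol x^T\tilde{\boldsymbol c})=\max_{|f|=1-\alpha}\frac{\pi(f)}{1-\alpha},$$

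*where $f$ ranges over flows within the capacities. For a sample of size $T$, a rearrangement attains the first bound. If $\alpha T$ is an integer, a rearrangement also attains the second.*

*Proof.* Consecutive arcs of a source–sink path agree on their common indices. Since each $\mathcal R_i$ is an interval, all arcs of the path that mention $i$ give it the same value. Paths therefore correspond to the vectors $\boldsymbol c$ with $\boldsymbol c_{\mathcal J_r}\in\mathcal C_r$ for all $r$. The sets $\mathcal J_r\setminus\mathcal K_r$ partition $\mathcal N$, so the profit of such a path is $\boldsymbol x^T\boldsymbol c$.

If $0\le\mu\le\theta\in\Theta_{\mathcal E}$, then the marginals of $\mu$ form a flow within the capacities, with value $|\mu|$ and profit $\int\boldsymbol x^T\boldsymbol c\,d\mu$.

Conversely, let $f$ be a flow within the capacities. The marginals are consistent, so the capacities themselves form a flow of value one. Hence the unused capacities also form a flow. The network is acyclic, so $f$ and this second flow decompose into measures $\mu$ and $\mu'$ on paths. Then $\theta=\mu+\mu'$ belongs to $\Theta_{\mathcal E}$ and dominates $\mu$.

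The two formulas now follow from (2) and from

$$\mathbb E_\theta(\boldsymbol x^T\tilde{\boldsymbol c}-\beta)^+=\max_{0\le\mu\le\theta}\int(\boldsymbol x^T\boldsymbol c-\beta)\,d\mu.$$

If the capacities and any prescribed flow value are multiples of $1/T$, then an optimal flow and both decompositions can be chosen in multiples of $1/T$. The resulting $\theta$ is a rearrangement. □

**Proposition 2.** *For a fixed regular cover that is not nested, computing the size of a maximum bipartite matching reduces in linear time to (1) with $M=2$.*

*Proof.* Take the path of Lemma 1(c). For each of the $T$ edges $(p,q)$ of the bipartite graph, form a sample vector with $(c_{i_2},c_{i_3})=(p,q)$. Set $c_{i_1}=1$ on one edge at each $p$, and $c_{i_4}=1$ on one edge at each $q$. All other entries are zero. Since the path is induced, the marginals do not depend on which edges are chosen.

Let $\varphi=(c_{i_1}+c_{i_4}-1)^+$. For any $\theta\in\Theta_{\mathcal E}$, the numbers $T\,\mathbb P_\theta(\tilde c_{i_2}=p,\ \tilde c_{i_3}=q,\ \tilde c_{i_1}=\tilde c_{i_4}=1)$ form a fractional matching of size $T\,\mathbb E_\theta\varphi$. Conversely, the ones can be placed so that both appear on every edge of a maximum matching. Fractional and integral matching numbers agree in bipartite graphs, so $TM_{\mathcal E}(\varphi)$ is the matching number. □

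### 2.3. Bounds for Nested Covers

The first part of the next result applies the known conditioning argument for star covers recursively. The second part allows affine pieces with arbitrary slopes.

**Proposition 3.** *Fix a nested cover.*

*(a) For each $\boldsymbol x$, one distribution in $\Theta_{\mathcal E}$ maximizes $\mathbb E\,g(\boldsymbol x^T\tilde{\boldsymbol c})$ for all convex $g$, and $\mathrm{CVaR}_\alpha(\boldsymbol x^T\tilde{\boldsymbol c})$ for all $\alpha$. It has at most $m$ atoms and can be found with $O(m\log m)$ operations.*

*(b) For fixed $M$, (1) can be computed with $m(\log m)^{O(1)}$ arithmetic operations.*

*Proof.* The sets $\mathcal R_i$, together with $\mathcal R$ and its singletons, form a rooted tree under inclusion, with at most $R$ levels. For a member $F$, put $\mathcal I_F=\bigcap_{r\in F}\mathcal J_r$ and $\mathcal J_F=\bigcup_{r\in F}\mathcal J_r$. If $r$ and $r'$ lie in different children of $F$, then any $\mathcal R_i$ containing both contains $F$. For such a pair,

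$$\mathcal J_r\cap\mathcal J_{r'}=\mathcal I_F.\tag{4}$$

A *node* is a pair $(F,\boldsymbol z)$, where $\boldsymbol z$ is a possible value of $\tilde{\boldsymbol c}_{\mathcal I_F}$. Its children are the nodes $(F',\boldsymbol z')$ with $F'$ a child of $F$ and $\boldsymbol z'$ extending $\boldsymbol z$. The nodes form a forest with $m$ leaves, which can be built by sorting.

(a) At each node we construct a distribution on $\mathcal J_F$ with marginals $\theta_r(\cdot\mid\boldsymbol z)$, $r\in F$. Among all such distributions, it will maximize $\sum_{i\in\mathcal J_F}x_i\tilde c_i$ in convex order. At a leaf it is a point mass.

At any other node, fix a child $F'$ of $F$. Mix the distributions at the child nodes $(F',\boldsymbol z')$, using the prescribed conditional probabilities of $\boldsymbol z'$ given $\boldsymbol z$. Any competing distribution, conditioned on $\boldsymbol z'$, has marginals $\theta_r(\cdot\mid\boldsymbol z')$ for $r\in F'$. Convex order is preserved by mixtures and shifts. By induction, the mixture therefore maximizes the partial sum over $\mathcal J_{F'}\setminus\mathcal I_F$ in convex order.

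By (4), these index sets are disjoint for different children $F'$. We may thus couple the mixtures so that their partial sums are comonotone. Recall that CVaR is subadditive, and additive for comonotone variables, and that convex order means equal means and ordered CVaRs at every level. It follows that the coupling maximizes the whole sum in convex order. Finally, mix over the roots.

A comonotone coupling is found by sorting and merging quantile functions. Both coupling and mixing produce at most the total number of atoms of their inputs. Each level therefore has at most $m$ atoms and costs $O(m\log m)$ operations.

(b) Give each node a variable $\boldsymbol y(F,\boldsymbol z)\in[0,1]^M$. At the leaves require $\sum_jy_j(\{r\},\boldsymbol z)=\theta_r(\boldsymbol z)$. At any other node require, for every child $F'$ of $F$,

$$\boldsymbol y(F,\boldsymbol z)=\sum_{\boldsymbol z'\text{ extending }\boldsymbol z}\boldsymbol y(F',\boldsymbol z').\tag{5}$$

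With $\vartheta_{j,r}=y_j(\{r\},\cdot)$, these equations say that $y_j(F,\cdot)$ is the projection of $\vartheta_{j,r}$ on $\mathcal I_F$ for every $r\in F$. By (4), they describe the feasible set of (3).

We use Theorem 1 of Cslovjecsek et al. (2021). It concerns linear optimization over a product of polyhedra subject to $k$ linking equations with integer coefficients. Suppose that optimization over the $i$th factor takes $\tau$ parallel steps on $P_i$ processors, by an algorithm that accesses the objective only through linear comparisons. Then the linked problem can be solved by an algorithm of the same kind in $2^{O(k^2)}(\tau\log P)^{k+1}$ steps on $P=\sum_iP_i$ processors.

At a leaf, optimization amounts to comparing $M$ coefficients. The polytope of any other subtree is the product of a cube and the polytopes of its child subtrees, subject to at most $MR$ equations (5). All these polytopes are nonempty. Applying the cited theorem through at most $R$ levels gives $(\log m)^{O(1)}$ steps on $O(m)$ processors. Sequential simulation proves (b). □

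*Proof of Theorem 1(a) and (b).* A two-piece $\varphi$ is an affine function plus a term $(\boldsymbol x^T\boldsymbol c-\beta)^+$, and the marginals determine the expectation of the affine function. Part (a) now follows from Proposition 3.

For (b), add a sink–source arc of capacity one and profit $-\beta$ to the first problem in Proposition 1. Both problems are then minimum-cost flow problems with at most $m+1$ arcs, and multiplying the capacities by $T$ makes them integral. With polynomially bounded data, such problems can be solved exactly and deterministically in time $m^{1+o(1)}$ (van den Brand et al. 2023, Theorem 1.1, building on Chen et al. 2022). Proposition 2 gives the reduction from matching. □

We add three remarks.

(a) The network has $m$ arcs whatever the number of assets. The flow method therefore applies equally when the ordered interval cover is part of the input.

(b) The feasible flows do not depend on $\boldsymbol x$, and their profits are linear in $\boldsymbol x$. An optimal flow thus supplies a subgradient of the worst-case CVaR for portfolio optimization.

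(c) The exponent of $\log m$ in Proposition 3(b) grows quickly with $M$ and $R$. That algorithm is mainly of theoretical interest.

## 3. Hardness for the Remaining Covers

We prove a form of Theorem 1(c) that also covers approximate computation. Let $\boldsymbol A\boldsymbol\xi=\boldsymbol d$ be an integer system in $n$ unknowns, with no zero column, given by its nonzero entries. Suppose that these entries have $L$ binary digits in total and absolute value at most $U$. Running times count operations on words of logarithmic length. In this section, $\tilde S=\sum_i\tilde c_i$.

**Theorem 2.** *Fix a cover that is not an interval cover and let $M=2$, or fix a cover that is not nested and let $M=3$. Given $\boldsymbol A$, $\boldsymbol d$ and an integer $\ell\ge0$, one can construct in time $O(L+\ell)$ a sample of $T=O(L+\ell)$ integer vectors with entries $O(T^3)$, a convex function $g$ with at most $M$ affine pieces, and a number $\gamma$, with the following properties.*

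*(i) If $\boldsymbol A\boldsymbol\xi=\boldsymbol d$ has a solution in $[0,2^\ell]^n$, then $\mathbb E_\theta g(\tilde S)=\gamma$ for some $\theta\in\Theta_{\mathcal E}$.*

*(ii) Every $\theta\in\Theta_{\mathcal E}$ satisfies $\mathbb E_\theta g(\tilde S)\le\gamma$ and yields a vector $\boldsymbol\xi\ge\boldsymbol0$ with*

$$\|\boldsymbol A\boldsymbol\xi-\boldsymbol d\|_\infty\le O\big((L+\ell)^4U^22^\ell\big)\,\big(\gamma-\mathbb E_\theta g(\tilde S)\big).$$

*For a cover that is not an interval cover, the same holds with $\mathrm{CVaR}^\theta_\alpha(\tilde S)$ in place of $\mathbb E_\theta g(\tilde S)$, for a suitable $\gamma$ and a suitable $\alpha$ with $\alpha T$ an integer.*

When $U$ and $2^\ell$ are polynomial in $L$, errors are amplified only polynomially. The hardness therefore persists at inverse-polynomial accuracy.

### 3.1. From Linear Systems to Three-Way Tables

A *balance system* has a distinguished variable $y_*$ and equations that each equate the sums of two lists of variables. Repetitions are allowed, one of the two lists may be empty, and every variable occurs somewhere. Its *size* $s$ is the number of occurrences. A *solution* satisfies all equations, has entries in $[0,1]$, and has $y_*=1$. The *residual* of a nonnegative vector $\boldsymbol y$ is the maximum of $|y_*-1|$ and the violations of the equations.

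**Lemma 2.** *A balance system of size $O(L+\ell)$ with the following properties can be constructed in time $O(L+\ell)$. It has a solution if $\boldsymbol A\boldsymbol\xi=\boldsymbol d$ has one in $[0,2^\ell]^n$. Any $\boldsymbol y\ge\boldsymbol 0$ with residual $\eta$ yields $\boldsymbol\xi\ge\boldsymbol0$ with $\|\boldsymbol A\boldsymbol\xi-\boldsymbol d\|_\infty\le6LU^22^\ell\eta$.*

The proof uses the standard binary expansion of coefficients and is given in the Appendix.

A *table* is a nonnegative array indexed by cells $t=(p,q,h)$, with row $p$, column $q$ and layer $h\in\mathbb Z_3$. Its *margins* are its three two-dimensional projections. The next lemma is a sparse, error-tolerant version of the construction of De Loera and Onn (2006).

**Lemma 3.** *From a balance system of size $s$, one can construct in time $O(s)$ a set $\Omega$ of $12s$ cells, a $0$–$1$ table $u^0$ with $6s$ ones, all in $\Omega$, and a cell $t^*\in\Omega$. There are $2s$ rows and at most $4s$ columns, and the three line sums of $u^0$ through $t^*$ equal one.*

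*Let $v$ denote the margins of $u^0-\boldsymbol 1_{t^*}$. Call the total $\ell_1$ distance between the margins of a table and $v$ its defect. Then:*

*(i) Each solution gives a table of defect zero, supported in $\Omega$, with entries at most one. The table is integral if the solution is.*

*(ii) Each variable has a designated cell such that, for any table $u$ of defect $\delta$, the designated entries of $u+\boldsymbol 1_{t^*}$ form a vector of residual $O(s^2\delta)$.*

*Proof.* Each occurrence $o$ gives two rows, $o^+$ and $o^-$. Define three partitions of the rows.

- $\Pi_0$ consists of the pairs $\{o^+,o^-\}$.
- $\Pi_1$ consists of the pairs $\{o^-,\hat o^+\}$, where $\hat o$ follows $o$ in a cyclic order of the occurrences of the same variable.
- $\Pi_2$ has two blocks per equation. One contains $o^+$ for the occurrences on the left and $o^-$ for those on the right. The other has the signs reversed.

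The columns are the blocks, with blocks from different partitions regarded as different. Let $q_h(p)$ be the block of $\Pi_h$ containing $p$. Let $\Omega$ consist of all cells $(p,q_h(p),h)$ and $(p,q_h(p),h+1)$.

Given values $\boldsymbol y$ in $[0,1]$, put $w(o^+)=y$ and $w(o^-)=1-y$, where $y$ is the value of the variable occurring at $o$. Define a table supported in $\Omega$ by

$$u^{\boldsymbol y}(p,q_h(p),h)=w(p),\qquad u^{\boldsymbol y}(p,q_h(p),h+1)=1-w(p).$$

Its row–column margin is one on incident pairs and zero elsewhere. Its row–layer margin is identically one. With $w(q)=\sum_{p\in q}w(p)$, a column $q\in\Pi_h$ has totals $w(q)$, $|q|-w(q)$ and $0$ in layers $h$, $h+1$ and $h+2$.

If $\boldsymbol y$ satisfies the equations, then $w(q)$ is the number of minus rows in $q$. All such tables therefore have the same margins. Let $u^0$ be the table for $\boldsymbol y=\boldsymbol0$. For each variable, designate the cell $(o^+,q_0(o^+),0)$ of one of its occurrences, and let $t^*$ be the cell designated for $y_*$. For a solution $\boldsymbol y$, the table $u^{\boldsymbol y}-\boldsymbol 1_{t^*}$ proves (i).

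For (ii), put $u'=u+\boldsymbol 1_{t^*}$. Every cell outside $\Omega$ lies on a line on which $u^0$ sums to zero, so $u'$ has mass at most $\delta$ outside $\Omega$. Each line sum of the restriction of $u'$ to $\Omega$ is thus within $2\delta$ of that of $u^0$.

Write $w_h(p)=u'(p,q_h(p),h)$ and $\bar w_h(p)=u'(p,q_h(p),h+1)$. Both $w_h(p)+\bar w_h(p)$ and $w_{h+1}(p)+\bar w_h(p)$ are within $2\delta$ of one. Hence $w_0(p),w_1(p),w_2(p)$ differ by at most $4\delta$. The columns in $\Pi_0$ and $\Pi_1$ now give

$$w_0(o^-)=1-w_0(o^+)+O(\delta),\qquad w_0(\hat o^+)=w_0(o^+)+O(\delta).$$

At every occurrence of a variable with designated entry $y$, it follows that $w_2(o^+)=y+O(s\delta)$ and $w_2(o^-)=1-y+O(s\delta)$. The columns in $\Pi_2$ then give each equation up to $O(s^2\delta)$. Finally, $1\le u'(t^*)\le1+\delta$. □

### 3.2. From Tables to Covers

**Lemma 4.** *Let the cover and $M$ be as in Theorem 2. From the data of Lemma 3, one can construct in time $O(s)$ a sample of $T=\Theta(s)$ integer vectors with entries $O(s^3)$, a convex $g$ with at most $M$ pieces, and a number $\gamma$, such that:*

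*(i) Each table $u$ of defect zero, supported in $\Omega$ and with entries at most one, gives $\theta\in\Theta_{\mathcal E}$ with $\mathbb E_\theta g(\tilde S)=\gamma$. If $u$ is integral, $\theta$ is a rearrangement.*

*(ii) Each $\theta\in\Theta_{\mathcal E}$ gives a table of defect at most $3T(\gamma-\mathbb E_\theta g(\tilde S))$, every entry of which is $T$ times the probability of an event.*

*(iii) If the cover is not an interval cover, then $g=(\cdot-\beta)^+$, and the distributions in (i) satisfy $\mathbb P_\theta(\tilde S>\beta)=\rho$ for a known multiple $\rho\in(0,1)$ of $1/T$.*

*Proof.* Put $B=4s$. Label the rows and columns by integers in $\{0,\dots,B-1\}$, and the layers by $0,1,2$. We treat the three cases of Lemma 1.

**Case 1: the cover is not regular.** As in the consistency reductions of Atserias and Kolaitis (2021), we spread a table over the cycle or clique $i_1,\dots,i_k$ of Lemma 1(a). A *lift* of the cell $(p,q,h)$ is a vector with $c_{i_1}=p$ and $c_{i_2}=q$, which is zero outside these $k$ indices, and which satisfies

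- $c_{i_3}=\dots=c_{i_k}=h$ in the cycle case;
- $c_{i_3},\dots,c_{i_k}\in\{0,1,2\}$ with sum $h$ modulo 3 in the clique case.

Each cell has $\kappa$ lifts, where $\kappa=1$ for a cycle and $\kappa=3^{k-3}$ for a clique. Put $T=6s\kappa$. To lift a table, give each lift of a cell the entry of that cell divided by $T$. The sample is the lift of $u^0$.

The marginals of a lifted table depend only on its margins. For a cycle, this holds because each $\mathcal J_r$ contains at most two cycle vertices, and they are adjacent. For a clique, each $\mathcal J_r$ omits some $i_l$. If $l=1$ or $l=2$, its marginal is determined by the column–layer or row–layer margin, respectively. If $l\ge3$, the other $k-3$ ternary coordinates are uniform and independent of the cell, so the row–column margin suffices.

Let $E_0$ be the event $\tilde c_{i_4}=\dots=\tilde c_{i_k}=0$ in the clique case, and the sure event in the cycle case. Let $\boldsymbol c^*$ be the unique lift of $t^*$ in $E_0$. In the numerical data, replace the value $c^*_{i_l}$ by $B$ in coordinate $i_l$, for each $l$. We keep the old names when describing events. With $\beta=kB-1$, the function $g(\tilde S)=(\tilde S-\beta)^+$ is then the indicator of $\tilde{\boldsymbol c}=\boldsymbol c^*$. Put $\gamma=\rho=1/T$.

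A table $u$ of defect zero has $u(t^*)=0$, and $u+\boldsymbol 1_{t^*}$ has the margins of $u^0$. The lift of $u+\boldsymbol 1_{t^*}$ proves (i) and (iii).

For (ii), set
$$u'(t)=T\,\mathbb P_\theta\big(E_0,\ (\tilde c_{i_1},\tilde c_{i_2},\tilde c_{i_3})=t\big).$$
This table has the margins of $u^0$. In the clique case, the reason is that the law of any $k-1$ of the coordinates is prescribed. In the cycle case, the laws of adjacent pairs are prescribed, and they force $\tilde c_{i_3}=\dots=\tilde c_{i_k}$. Thus $T\,\mathbb E_\theta g(\tilde S)=u'(t^*)\le1$. Setting this entry to zero gives a table of defect $3(1-u'(t^*))=3T(\gamma-\mathbb E_\theta g(\tilde S))$.

**Case 2: the cover is regular but not an interval cover.** Take $i_1,i_2,i_3$ from Lemma 1(b), and let $\mathcal V_l$ be the vertex set of the path that avoids $i_l$ and its neighbors. Write a cell as $t=(t_1,t_2,t_3)$, and let $t_{-l}$ omit the $l$th coordinate. Put $K=NB^3$. For a cell $t$ and $e\in\{0,1\}^3$, define

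$$c_i(t,e)=\sum_{l:\,i\in\mathcal V_l}B^{l-1}t_l+K\sum_{l:\,i=i_l}e_l .$$

The value $c_i$ determines $t_l$ whenever $i\in\mathcal V_l$. Since $i_l$ lies on the other two paths, $c_{i_l}$ encodes exactly $(t_{-l},e_l)$. Moreover,

$$\sum_ic_i(t,e)=W(t)+K(e_1+e_2+e_3),\qquad W(t)=\sum_l|\mathcal V_l|B^{l-1}t_l\in[0,K-1].$$

With $\beta=3K-1$, the function $g=(\cdot-\beta)^+$ of this sum equals $1+W(t)$ when $e=(1,1,1)$, and zero otherwise.

The sample has one vector $\boldsymbol c(t,e(t))$ for each $t\in\Omega$, so $T=12s$. On each line in direction $l$, set $e_l(t)=1$ at exactly as many cells of $\Omega$ as $v$ prescribes for that line. There are enough cells, because $v$ is at most the margins of $u^0$.

For an array $u$ with margins $v$, the quantity $\sum_tu(t)(1+W(t))$ depends only on $v$, since $W$ is a sum of functions of one coordinate. Define $T\gamma$ to be this quantity, and put $\rho=(6s-1)/T$.

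For (i) and (iii), give mass $u(t)/T$ to $\boldsymbol c(t,(1,1,1))$ and mass $(1-u(t))/T$ to $\boldsymbol c(t,(0,0,0))$, for each $t\in\Omega$. The laws of $t$ and of each pair $(t_{-l},e_l)$ are as in the sample. A subset containing $i_l$ avoids $\mathcal V_l$, and hence the other two special indices, so its coordinates are functions of $(t_{-l},e_l)$. The coordinates of any other subset are functions of $t$. This distribution is therefore in $\Theta_{\mathcal E}$, and it has value $\gamma$ and tail probability $\rho$.

For (ii), let $\theta\in\Theta_{\mathcal E}$. Neighbors on $\mathcal V_l$ lie in a common subset, so they encode the same $t_l$ almost surely. Hence $\tilde{\boldsymbol c}=\boldsymbol c(\tilde t,\tilde e)$ for a random cell $\tilde t$ and a random $\tilde e$, and each $(\tilde t_{-l},\tilde e_l)$ has its sample law. The table

$$u(t)=T\,\mathbb P_\theta\big(\tilde t=t,\ \tilde e=(1,1,1)\big)$$

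consequently has margins at most $v$. Its defect is $3\Delta$, where $\Delta=6s-1-\sum_tu(t)$. Its one-dimensional projections are also at most those of $v$, and each term of $W$ is nonnegative. Therefore

$$T\,\mathbb E_\theta g(\tilde S)=\sum_tu(t)(1+W(t))\le T\gamma-\Delta .$$

**Case 3: the cover is an interval cover that is not nested.** Here $M=3$. Take the path of Lemma 1(c), and relabel the layers as $-1,0,1$. We use vectors with

$$(c_{i_1},c_{i_2},c_{i_3},c_{i_4})=(4Bh,\ p,\ q,\ 4Bh')$$

and all other entries zero. Form a sample of size $T=6s-1$ in which the counts of $(p,q)$, $(p,h)$ and $(q,h')$ are the three margins in $v$. To do so, list the pairs $(p,q)$, assign $h$ within each row, and assign $h'$ within each column. This is possible because the three margins are nonnegative, integral and pairwise consistent. Since the path is induced, $\Theta_{\mathcal E}$ consists of all laws of $(\tilde h,\tilde p,\tilde q,\tilde h')$ with these three pair marginals.

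Put $g(S)=\max\{0,\ S-6B,\ -S-6B\}$ and $\Psi=|h|(B+hp)+|h'|(B+h'q)$. Since $0\le p,q<B$, we have $g(S)=\Psi$ when $h=h'$. When $h\ne h'$, we have $g(S)=0$ and $\Psi\ge1$. The marginals determine $\gamma=\mathbb E\Psi$, and so

$$\gamma-\mathbb E_\theta g(\tilde S)\ge\mathbb P_\theta(\tilde h\ne\tilde h').$$

For (i), draw $(\tilde p,\tilde q,\tilde h)$ from $u/T$ and set $\tilde h'=\tilde h$. For (ii), take $u(p,q,h)=T\,\mathbb P_\theta(\tilde p=p,\ \tilde q=q,\ \tilde h=\tilde h'=h)$. Its margins are at most $v$, and its defect is $3T\,\mathbb P_\theta(\tilde h\ne\tilde h')$. □

*Proof of Theorem 2.* Compose Lemmas 2, 3 and 4. A solution in $[0,2^\ell]^n$ gives a distribution of value $\gamma$. Conversely, a distribution of value $\gamma-\varepsilon$ gives a table of defect at most $3T\varepsilon$, so $\varepsilon\ge0$. That table gives a vector of residual $O(s^3\varepsilon)$, and Lemma 2 gives the stated error bound.

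For CVaR, put $\alpha=1-\rho$ and $\gamma'=\beta+\gamma/\rho$. By (2), $\mathrm{CVaR}^\theta_\alpha(\tilde S)\le\beta+\mathbb E_\theta g(\tilde S)/\rho$, with equality when $\mathbb P_\theta(\tilde S>\beta)=\rho$. The distributions in Lemma 4(i) therefore have CVaR equal to $\gamma'$, and every $\theta\in\Theta_{\mathcal E}$ satisfies

$$0\le\gamma-\mathbb E_\theta g(\tilde S)\le\rho\,\big(\gamma'-\mathrm{CVaR}^\theta_\alpha(\tilde S)\big).\tag{6}$$

Both properties follow, with $\gamma'$ in place of $\gamma$. □

*Proof of Theorem 1(c).* A minor of $(\boldsymbol A,\boldsymbol d)$ is bounded in absolute value by the product of the $\ell_1$ norms of its columns. This is at most the product of $1+|a|$ over all entries $a$, and hence at most $2^L$. By Cramer's rule, a feasible system has a basic solution in $[0,2^L]^n$. Apply Theorem 2 with $\ell=L$, repeating pieces if $M$ is larger. The system is feasible exactly when the bound equals $\gamma$. In each construction $2s\le m\le RT$, so the data are polynomially bounded. □

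## 4. Worst-Case Distributions for CVaR

The two classes also have characterizations that involve no complexity assumption.

**Corollary 1.** *A cover is nested if and only if, for all discrete marginals with $\Theta_{\mathcal E}\neq\emptyset$ and all $\boldsymbol x$, one distribution attains $\mathrm{WCVaR}_\alpha(\boldsymbol x^T\tilde{\boldsymbol c})$ at every level $\alpha$.*

*Proof.* Proposition 3(a) gives one direction. For the other, note that the mean is fixed, so such a distribution would maximize $\tilde S=\boldsymbol x^T\tilde{\boldsymbol c}$ in convex order. In the examples below, unspecified coordinates are zero.

Suppose the cover is regular but not nested. On the path of Lemma 1(c), take the sample $(1,0,0,1)$, $(-1,0,1,0)$, $(0,1,0,-1)$, and let $\tilde S=\tilde c_{i_1}+\tilde c_{i_4}$. Changing the signs of both end coordinates preserves the marginals. Thus each of $\mathbb E(\tilde S-1)^+$ and $\mathbb E(-\tilde S-1)^+$ can equal $1/3$. Their sum is at most $1/3$, because $|\tilde S|=2$ forces $\tilde c_{i_2}=\tilde c_{i_3}=0$. No distribution maximizes both.

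Suppose the cover is not regular. On the clique of Lemma 1(a), take the uniform distributions on binary vectors of even and of odd parity, and let $\tilde S$ be the sum. On a cycle, do the same with $i_1,i_2,i_3$, and copy $c_{i_3}$ to the remaining cycle vertices. The two distributions have the same marginals and give different laws to $\tilde S$. The marginals fix the mean and variance of $\tilde S$. Variables that are ordered in convex order and have equal variance have the same law, so no maximum exists. □

**Corollary 2.** *Fix a cover, and consider samples of size $T$ and levels $\alpha$ with $\alpha T$ an integer.*

*(a) For an interval cover, the worst-case CVaR of any portfolio is attained by a rearrangement, which can be found in polynomial time.*

*(b) For any other cover, maximizing CVaR over rearrangements is NP-hard. There are also arbitrarily large samples, with suitable levels $\alpha$, for which every distribution attaining $\mathrm{WCVaR}_\alpha(\sum_i\tilde c_i)$ has an atom of probability $2^{-\Omega(T)}$.*

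*Proof.* Part (a) is contained in Proposition 1 and its proof.

For (b), take an instance of the NP-complete exact cover problem (Karp 1972). Introduce a variable for each set. For each element, require the variables of the sets containing it to sum to $y_*$. Apply Lemmas 3 and 4 to this balance system. An exact cover gives a rearrangement with CVaR equal to $\gamma'$. Conversely, by (6), a rearrangement attaining $\gamma'$ gives an integral table of defect zero. This gives a nonnegative integer vector of residual zero, which is an exact cover.

For the last claim, use the system $y_{j+1}=y_j+y_j$ for $0\le j<k$, with $y_*=y_k$. It has a solution, so the worst-case CVaR is $\gamma'$, and $T=\Theta(k)$. Any distribution attaining $\gamma'$ gives a vector of residual zero, for which $y_0=2^{-k}$. By Lemma 4(ii), some event then has probability $2^{-k}/T$. This event contains the required atom. □

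## 5. Conclusion

For a fixed regular cover and a fixed number of pieces, the linear program of Doan et al. (2015) can either be replaced by an almost-linear-time algorithm on polynomially bounded data, or it can encode every linear feasibility problem at linear cost. For worst-case CVaR, the dividing line is the interval property. Among the spanning tree covers used in their experiments, caterpillars are exactly those on the fast side.

The hardness results are reductions and require growing supports. They leave room for fast methods when the overlaps take few values or when low accuracy is enough. For irregular covers we have proved hardness only, and have not given a linear-size formulation. It would also be useful to learn how much out-of-sample performance is lost when the cover estimated from data is required to be an interval cover.

## Appendix: Proof of Lemma 2

Let $k$ be the number of binary digits of the largest absolute entry, so that $k\le L$ and $2^k\le2U$. Put $D=\ell+k$, and regard $-\boldsymbol d$ as column $0$ of $\boldsymbol A$.

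For a column $i\ge1$ whose largest absolute entry has $k_i$ digits, introduce variables $y_{i,0},\dots,y_{i,k_i-1}$. For column $0$, introduce $y_{0,0},\dots,y_{0,D}$, and let $y_*=y_{0,D}$. Impose $y_{i,j+1}=y_{i,j}+y_{i,j}$ along each chain. In each equation $\sum_{i\ge0}A_{ei}y_{i,0}=0$, replace $|A_{ei}|y_{i,0}$ by the sum of the $y_{i,j}$ over the positions $j$ of the nonzero binary digits of $|A_{ei}|$. Move the negative terms to the right and discard empty equations. The result is a balance system of size $O(L+\ell)$.

If $\boldsymbol\xi\in[0,2^\ell]^n$ solves the original system, put $\xi_0=1$. Then $y_{i,j}=2^{j-D}\xi_i$ is a solution.

Conversely, let $\boldsymbol y\ge\boldsymbol 0$ have residual $\eta$, and put $\xi_i=2^Dy_{i,0}$. By induction, $|y_{i,j}-2^jy_{i,0}|\le(2^j-1)\eta$. Hence

$$|\xi_0-1|\le2^D\eta,\qquad\Big|\sum_{i\ge0}A_{ei}\xi_i\Big|\le2^D(1+LU)\eta .$$

Each original equation is therefore violated by at most $2^D(1+LU+U)\eta\le6LU^22^\ell\eta$. □

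## References

Atserias, A., P. G. Kolaitis. 2021. Structure and complexity of bag consistency. *Proceedings of PODS*.

Beeri, C., R. Fagin, D. Maier, M. Yannakakis. 1983. On the desirability of acyclic database schemes. *Journal of the ACM* **30**(3) 479–513.

Bernard, C., L. Rüschendorf, S. Vanduffel, R. Wang. 2017. Risk bounds for factor models. *Finance and Stochastics* **21**(3) 631–659.

van den Brand, J., L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, A. Sidford. 2023. A deterministic almost-linear time algorithm for minimum-cost flow. *Proceedings of FOCS*. arXiv:2309.16629.

Chen, L., R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. 2022. Maximum flow and minimum-cost flow in almost-linear time. *Proceedings of FOCS*.

Cslovjecsek, J., F. Eisenbrand, C. Hunkenschröder, L. Rohwedder, R. Weismantel. 2021. Block-structured integer and linear programming in strongly polynomial and near linear time. *Proceedings of SODA*. Numbering follows arXiv:2002.07745.

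Dalvi, N., D. Suciu. 2007. The dichotomy of conjunctive queries on probabilistic structures. *Proceedings of PODS*.

De Loera, J. A., S. Onn. 2006. All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization* **17**(3) 806–821.

Dhara, A., B. Das, K. Natarajan. 2021. Worst-case expected shortfall with univariate and bivariate marginals. *INFORMS Journal on Computing* **33**(1). arXiv:1701.04167.

Ding, M., R. Kyng, P. Zhang. 2022. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. *Proceedings of ICALP*.

Doan, X. V., X. Li, K. Natarajan. 2015. Robustness to dependency in portfolio optimization using overlapping marginals. *Operations Research* **63**(6) 1468–1488.

Freire, C., W. Gatterbauer, N. Immerman, A. Meliou. 2015. The complexity of resilience and responsibility for self-join-free conjunctive queries. *Proceedings of the VLDB Endowment* **9**(3).

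Gilmore, P. C., A. J. Hoffman. 1964. A characterization of comparability graphs and of interval graphs. *Canadian Journal of Mathematics* **16** 539–548.

Itai, A. 1978. Two-commodity flow. *Journal of the ACM* **25**(4) 596–611.

Karp, R. M. 1972. Reducibility among combinatorial problems. *Complexity of Computer Computations*. Plenum, 85–103.

Lekkerkerker, C. G., J. C. Boland. 1962. Representation of a finite graph by a set of intervals on the real line. *Fundamenta Mathematicae* **51** 45–64.

Lin, T., N. Ho, M. Cuturi, M. I. Jordan. 2022. On the complexity of approximating multimarginal optimal transport. *Journal of Machine Learning Research* **23**. arXiv:1910.00152.

Makhija, N., W. Gatterbauer. 2023. A unified approach for resilience and causal responsibility with integer linear programming (ILP) and LP relaxations. arXiv:2212.08898.

Meilijson, I., A. Nádas. 1979. Convex majorization with an application to the length of critical paths. *Journal of Applied Probability* **16** 671–677.

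Meliou, A., W. Gatterbauer, K. F. Moore, D. Suciu. 2010. The complexity of causality and responsibility for query answers and non-answers. *Proceedings of the VLDB Endowment* **4**(1).

Padmanabhan, D., K. Natarajan. 2021. Tree bounds for sums of Bernoulli random variables: A linear optimization approach. *INFORMS Journal on Optimization* **3**(1). arXiv:1910.06321.

Průša, D., T. Werner. 2013. Universality of the local marginal polytope. *Proceedings of CVPR*.

Rockafellar, R. T., S. Uryasev. 2002. Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance* **26** 1443–1471.

Rüschendorf, L. 1991. Bounds for distributions with multivariate marginals. *Stochastic Orders and Decision under Risk*. IMS Lecture Notes–Monograph Series 19, 285–310.

*The value of one more count in portfolio risk assessment: Sharp bounds on expected shortfall for two binary risks and a third exposure with finitely many outcomes.* Preprint, arXiv:2612.45624.
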